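\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Oh}{\mathcal{O}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\title{Tilted random coordinate descent and the smoothed complexity
of local minimization in structured nonconvex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of a smooth nonconvex function plus a separable,
convex, piecewise affine term, with or without a linear equality constraint.
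Already for quadratic programs over a box, finding a local minimizer is NP-hard
and finding a stationary point is CLS-complete. We show that a small random
perturbation of the linear term changes this. Random coordinate descent, run
along a random walk of linear tilts that ends at the given instance, reaches a
point from which it converges linearly to a strict local minimizer. If the
dimension, the problem constants and the inverse noise level are at most $P$,
then accuracy $\epsilon$ costs
$P^{\Oh(\ln P/\ln\ln P)}+P^{\Oh(1)}\ln(1/\epsilon)$ operations with high
probability. The first term is polynomial for smooth problems, and a variant
needs only polynomially many oracle calls for composite problems. No error bound
is assumed. In particular, exact local minimizers of nonconvex quadratic programs
over a box or a simplex, and high-accuracy solutions of symmetric eigenvalue
complementarity problems, can be computed in smoothed quasi-polynomial time.
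\end{abstract}

\section{Introduction}

Random coordinate descent replaces a gradient step by a step in one or two
randomly chosen variables, and it is a standard tool in high dimension. Its
complexity theory began with convex problems \cite{Nes,RT}. Patrascu and Necoara
\cite{PN} carried it over to the sum of a smooth nonconvex function and a
separable convex function, with or without a linear equality constraint (see also
\cite{GSS,TY}). Their methods, called (1-RCD) and (2-RCD), bring a first order
optimality measure below $\epsilon$ in $\Oh(\epsilon^{-2})$ iterations.

Such a guarantee has two weaknesses. It is exponential in the number of correct
digits, and the point returned may be far from every local minimizer. Linear
rates are known under error bounds \cite{LT}, but the constants in these bounds
can be exponentially bad. In the worst case the weaknesses appear to be
unavoidable. In high dimension, oracle lower bounds polynomial in $1/\epsilon$
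hold for every order of smoothness \cite{CDHS}. For quadratic programs there are
schemes polynomial in $1/\epsilon$ \cite{Ye}, but computing a stationary point is
CLS-complete over a box \cite{FGHS} and over a simplex \cite{GH}. Computing a
local minimizer is NP-hard \cite{AZ}, even over a box \cite{Land}.

In this paper we ask whether these barriers survive in the smoothed model of
Spielman and Teng \cite{ST}. An adversary chooses the problem, a small Gaussian
vector is added to its linear term, and the algorithm sees only the sum. The task
is to solve the perturbed problem, to an accuracy far below the noise level. It
is classical that almost every linear perturbation makes the stationary points of
a sufficiently regular problem nondegenerate \cite{DIL,SR}. Quantitative forms of
this argument \cite{Yom} treat all stationary points at once and lose a factor
exponential in the dimension. Section \ref{sec:alg} shows that this loss is real.
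The difficulty is therefore the dependence on the dimension. Good smoothed bounds
are known for discrete local search, notably for maximum cut \cite{ABPW,ER}, and
for quasi-concave objectives of low rank \cite{KN}. For the problems of
\cite{PN} we know of no earlier bound that is subexponential in the dimension and
polynomial in $\ln(1/\epsilon)$. This is so even for quadratic programs over a
box in which every coefficient is perturbed.

Our method makes the given instance a typical point of a random walk of
instances, and follows the walk by coordinate steps. Along the walk the objective
value is a supermartingale. A flat direction or a distant competing point makes
it decrease unusually fast, so both are rare. A counting argument over several
scales then removes the failures of strict complementarity. Random homotopies
were used for polynomial systems by Beltr\'an and Pardo \cite{BP}. That a random
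linear term isolates and stabilizes a \emph{global} minimizer is known from
\cite{BV,SN}, and random-walk perturbations appear in online learning
\cite{DLN}. Our main algorithm obtains these effects without any global
minimization.

\medskip
\noindent\textbf{Contribution}. Let $P$ bound the dimension, the problem
constants, the inverse noise level and the inverse failure probability. Let $m$
be the number of coordinates in which the objective is nonsmooth.
\begin{enumerate}
\item[(a)] For unconstrained composite problems we give a tilted version of
(1-RCD) that approaches a strict local minimizer within distance $\epsilon$ in
\[
P^{\Oh(1+\ln(1+m)/\ln\ln P)}+P^{\Oh(1)}\ln(1/\epsilon)
\]
operations (Theorem \ref{th:main}). This is polynomial for smooth problems and
quasi-polynomial in general.
\item[(b)] For every $m$, a variant needs only $P^{\Oh(1)}\ln(1/\epsilon)$
evaluations of the objective and its derivatives, though its other computations
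are expensive (Theorem \ref{th:oracle}).
\item[(c)] Both results hold under a nondegenerate linear equality constraint,
with the steps of (2-RCD) (Theorem \ref{th:con}).
\item[(d)] We deduce smoothed quasi-polynomial algorithms for exact local
minimization of quadratic programs over a box or a simplex, and for the symmetric
eigenvalue complementarity problem (Corollaries \ref{cor:qp} and
\ref{cor:eicp}).
\end{enumerate}

\noindent\textbf{Content}. Section 2 treats unconstrained composite problems and
contains the main arguments. Section 3 adds the linear constraint. Section 4 gives
the applications.

\medskip
\noindent\textbf{Notation}. We write $\norm{\cdot}$ for the Euclidean and
spectral norms, $e_i$ for the coordinate vectors and $\one$ for the vector of
ones. For $S\subseteq\{1,\dots,n\}$, the space of vectors supported on $S$ is
$\R^S$. The distance to the empty set is $+\infty$. An \emph{operation} is an
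arithmetic operation or comparison on real numbers, a random sample, or an
evaluation of the objective or of a partial derivative of its smooth part.

\section{Unconstrained minimization of perturbed composite functions}

In this section we describe the smoothed model and the algorithm. We then define
regular points and show that coordinate descent converges linearly from any of
them. The main work is to prove that the algorithm ends at a regular point.

\subsection{Problem formulation}

Let $F=f+h$, let $X=\dom h$, and fix $x^0\in X$. For a \emph{tilt} $u\in\R^n$ put
\[
F_u(x)=f(x)+h(x)+\ip{u}{x-x^0}.
\]
We seek a local minimizer of
\begin{equation}\label{prob}
\min_{x\in\R^n}F_c(x),\qquad c\sim\mathcal N(0,\sigma^2I_n),\quad 0<\sigma\le1.
\end{equation}
The data $f,h,x^0$ are fixed before $c$ is drawn. The algorithm knows $h$, $x^0$,
$\sigma$ and the constants below. It has access to the sum $f+\ip{c}{\cdot}$, but
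not to $f$ and $c$ separately.

\begin{assumption}\label{as:1}
\begin{enumerate}
\item[(i)] We have $h(x)=\sum_ih_i(x_i)$. Each $h_i:\R\to\R\cup\{+\infty\}$ is
proper, closed, convex and piecewise affine, with at most $q$ breakpoints, where
$q\ge1$. Finite endpoints of $\dom h_i$ count as breakpoints. Exactly $m$ of the
$h_i$ have a breakpoint.
\item[(ii)] The function $f$ is twice continuously differentiable near $X$, and
\[
\norm{\nabla^2f(x)}\le1,\qquad
\norm{\nabla^2f(x)-\nabla^2f(y)}\le M\norm{x-y}\qquad\forall x,y\in X.
\]
\item[(iii)] For some $\Delta>0$ we have
$F(x)\ge F(x^0)-\Delta+\norm{x-x^0}^2/\Delta$ on $X$.
\end{enumerate}
\end{assumption}

Part (i) covers bounds, $\ell_1$ regularization and their sum, with $q\le3$. The
constant $1$ in (ii) is a normalization. Part (iii) keeps all tilted problems
bounded below. If $X$ has finite diameter $D$, it holds with
$\Delta=F(x^0)-\min F+D$.

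As in \cite{PN}, we work with the quadratic model
\[
\psi(w;x,u)=f(x)+\ip{u}{x-x^0}+\ip{\nabla f(x)+u}{w}+\tfrac12\norm{w}^2+h(x+w).
\]
Its minimizer $d$ and the decrease $\Gamma$ that it predicts are given by
\[
z(x,u)=x-\nabla f(x)-u,\qquad d(x,u)=\prox_h(z(x,u))-x,\qquad
\Gamma(x,u)=F_u(x)-\min_w\psi(w;x,u).
\]
Strong convexity of $\psi$ gives $\Gamma\ge\frac12\norm d^2$.

If $b$ is a breakpoint of $h_i$, then $\prox_{h_i}$ equals $b$ on the interval
$b+\partial h_i(b)$. Let $Z_i$ be the set of finite endpoints of these intervals,
so that $|Z_i|\le2q$. On each component of $\R\setminus Z_i$ the map
$\prox_{h_i}$ is a constant or a translation. At a stationary point, strict
complementarity means that $z_i\notin Z_i$ for all $i$.

\subsection{A tilted 1-random coordinate descent algorithm}\label{sec:alg}

A step of (1-RCD) for $F_u$ draws $i$ uniformly and moves from $x$ to
$x+d_i(x,u)e_i$. The perturbation alone does not make such steps efficient
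everywhere. For $n\ge3$ consider
\[
F(x)=4\sum_{i=1}^nx_i(1-x_i)+x_0\Big(\sum_{i=1}^n2^{1-i}x_i-1\Big),
\qquad x\in[0,1]^{n+1}.
\]
For every $c$ with $\norm c_\infty\le1/2$, some binary vector $(x_1,\dots,x_n)$
puts $\partial F_c/\partial x_0$ in $(0,2^{1-n}]$. Start there with $x_0=1/2$,
and use any step size at most one. The binary variables never move, and it takes
$2^{n-3}$ steps or more to come within $1/4$ of a stationary point. Thus
exponentially degenerate regions exist for all these $c$, and an algorithm must
avoid them.

Given a failure probability $\delta\in(0,1)$, choose an integer
\begin{equation}\label{P}
P\ge\max\{10,\ n,\ 4q+1,\ M,\ \Delta,\ 1/\sigma,\ 3/\delta\}
\end{equation}
and set
\begin{equation}\label{par}
\begin{gathered}
K=P^{12},\qquad \alpha=\frac{2\ln(4q+1)}{\ln K}\le\frac16,\qquad
J=\min\{j\ge0:\alpha^jm<1\}\le P,\\
\rho_j=K^{-3j-4},\qquad \gamma=\rho_J,\qquad r=\gamma/K^3,\qquad s=r/K,\qquad
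T=P^{-6}s^{-2}.
\end{gathered}
\end{equation}
The exponents are chosen for ease of verification. For $x\in X$ let $S(x)$ be the
set of $i$ for which $h_i$ is finite and affine on $[x_i-r,x_i+r]$, and let
$V(x)=\R^{S(x)}$. The algorithm keeps an archive $\mathcal A$ of points.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm (1-TRCD)}

Draw $\tau$ uniformly from $\{T,\dots,2T-1\}$ and independent vectors
$\zeta^1,\dots,\zeta^\tau\sim\mathcal N(0,s^2I_n)$. Put
$u^k=c-\sum_{l=k+1}^\tau\zeta^l$ and $\mathcal A=\{x^0\}$. For
$k=0,\dots,\tau-1$:
\begin{enumerate}
\item Take one step of (1-RCD) for $F_{u^k}$ from $x^k$. Add the result $y^k$ to
$\mathcal A$.
\item If $V(x^k)\ne\{0\}$, find a unit vector $v^k\in V(x^k)$ that minimizes
$\ip{v}{\nabla^2f(x^k)v}$ over such vectors up to an error $1/(2K)$. Add
$x^k\pm rv^k$ to $\mathcal A$.
\item Let $x^{k+1}$ be the oldest minimizer of $F_{u^{k+1}}$ in $\mathcal A$.
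\end{enumerate}
Return $x^\tau$.}}
\end{center}

Note that $u^\tau=c$. The difference $F_{u^k}-F_c$ is a known affine function, so
the algorithm does not need $c$. Step 2 takes $P^{\Oh(1)}$ operations. Indeed,
gradient differences with step $r$ give the Hessian on $V(x^k)$ up to an error
$\sqrt nMr$, which is far below the tolerance.

We use only two properties of the step $x\mapsto y$ in Step 1:
\begin{align}
&F_u(x')\le F_u(x)\quad\text{for all $x'$ on the segment $[x,y]$},\label{D1}\\
&E[F_u(x)-F_u(y)]\ge n^{-2}\min\{\Gamma(x,u),\,r^2/2\}.\label{D2}
\end{align}
The first holds because $\psi$ is convex and majorizes $F_u(x+\cdot)$. Since
$\psi$ is also separable, the expected decrease is at least $\Gamma/n$, as in
\cite{PN}. This gives the second.

\begin{definition}
A point $x\in X$ is \emph{regular} for $u$ if:
\begin{enumerate}
\item[(R1)] $\Gamma(x,u)\le r^2/2$;
\item[(R2)] $\ip{v}{\nabla^2f(x)v}\ge\norm v^2/(2K)$ for all $v\in V(x)$;
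\item[(R3)] $\dist(z_i(x,u),Z_i)>\gamma$ for all $i$.
\end{enumerate}
\end{definition}

The next lemma shows that a regular point certifies a nearby strict local
minimizer.

\begin{lemma}\label{lem:local}
Let $x$ be regular for $u$. Put $R=\gamma/K=K^2r$ and
$U=\{y\in X:\norm{y-x}\le R\}$. There is $x^*\in U$ with $\norm{x^*-x}\le9Kr$ and
$F_u(x)-F_u(x^*)\le10Kr^2$ such that
\begin{equation}\label{local}
\frac{\norm{y-x^*}^2}{8K}\le F_u(y)-F_u(x^*)\le16K^2\,\Gamma(y,u)
\qquad\forall y\in U.
\end{equation}
\end{lemma}

\begin{proof}
Write $z=z(x,u)$, $d=d(x,u)$ and $\hat x=x+d$. By (R1), $\norm d\le r$. The
vector $g=z-\hat x=-\nabla f(x)-u-d$ belongs to $\partial h(\hat x)$. Let $S$ be
the set of $i$ for which $\prox_{h_i}$ is a translation near $z_i$. By (R3):
\begin{itemize}
\item for $i\in S$, $h_i$ is affine with slope $g_i$ on
$[\hat x_i-\gamma,\hat x_i+\gamma]$;
\item for $i\notin S$, $[g_i-\gamma,g_i+\gamma]\subseteq\partial h_i(\hat x_i)$.
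\end{itemize}
In particular $S\subseteq S(x)$. Put $\mu=1/(4K)$. Since $MR\le\mu$, (R2) shows
that $\nabla^2f(y)\succeq\mu I$ on $\R^S$ for every $y\in U$.

On the ball $\{\hat x+v:v\in\R^S,\ \norm v\le R/2\}\subseteq U$ the function
$F_u$ is smooth and $\mu$-strongly convex. Its gradient at the center is the
$S$-part of $\nabla f(\hat x)-\nabla f(x)-d$, of norm at most $2r$. Its minimizer
$x^*$ therefore satisfies
\[
\norm{x^*-\hat x}\le2r/\mu=8Kr<R/2,\qquad F_u(\hat x)-F_u(x^*)\le8Kr^2.
\]
Also $F_u(\hat x)\ge\psi(d;x,u)-\norm d^2$, so
$F_u(x)-F_u(\hat x)\le\frac32r^2$. This proves the first two bounds.

For $y\in U$ let $w=y-x^*=w'+w''$, where $w'\in\R^S$ and $w''\perp\R^S$. Put
\[
G=\ip{\nabla f(x^*)+u}{w}+h(y)-h(x^*).
\]
The number $\nabla_if(x^*)+u_i+g_i$ vanishes for $i\in S$, because $x^*$ is
interior to the ball. For $i\notin S$ its modulus is at most $10Kr\le\gamma/2$.
Hence $G\ge\frac\gamma2\norm{w''}$. If $H$ is any average of Hessians over $U$,
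then $\norm w\le2R$ gives
\[
\ip{w}{(H-\mu I)w}\ge-4\norm w\norm{w''}\ge-16RG/\gamma\ge-G/2.
\]
By Taylor's formula, $F_u(y)-F_u(x^*)=G+\frac12\ip{w}{H_1w}$ for such an average
$H_1$. This lies between $\frac\mu2\norm w^2$ and $G+\frac12\norm w^2$, which
gives the left inequality in \eqref{local}. Finally, evaluate $\psi(\cdot;y,u)$
at $-\mu w$ and use the convexity of $h$. For another average $H_2$ we get
\[
\Gamma(y,u)\ge\mu\big(G+\ip{w}{H_2w}\big)-\tfrac{\mu^2}2\norm w^2
\ge\tfrac\mu2G+\tfrac{\mu^2}2\norm w^2\ge\mu^2\big(F_u(y)-F_u(x^*)\big).\qedhere
\]
\end{proof}

\subsection{Convergence of Algorithm (1-TRCD)}

We first remove the special role of the last iteration. In the \emph{forward
process}, $u^0\sim\mathcal N(0,\sigma^2I_n)$ and $u^{k+1}=u^k+\zeta^{k+1}$, where
the increments are independent of $u^0$. Steps 1--3 are performed for all
$k\ge0$, and $\tau$ is an independent observation time, uniform on
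$\{T,\dots,2T-1\}$.

\begin{lemma}\label{lem:tv}
The laws of $(x^\tau,u^\tau)$ in the algorithm and in the forward process are at
total variation distance at most $1/P$.
\end{lemma}

\begin{proof}
In both cases the pair is the same function of $u^0$, $\tau$, the increments and
the coordinate choices. Condition on the last three, and let
$w=\sum_{l\le\tau}\zeta^l$. Then $u^0$ has law $\mathcal N(-w,\sigma^2I_n)$ in
the algorithm and $\mathcal N(0,\sigma^2I_n)$ in the forward process. By
Pinsker's inequality these laws are at distance at most $\norm w/(2\sigma)$. It
remains to use $E\norm w\le s\sqrt{2nT}=\sqrt{2n}\,P^{-3}$.
\end{proof}

The next two lemmas concern the forward process. Let $\xi^k$ be the history
consisting of $u^0,\dots,u^k$ and the coordinate choices of iterations
$0,\dots,k$, and put
\[
\phi^k=E\big[F_{u^k}(x^k)\big].
\]
Since $x^0\in\mathcal A$, both $x^k$ and $y^k$ lie in
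$\{F_{u^k}\le F(x^0)\}$. By Assumption \ref{as:1}(iii) they are within
$\Delta(1+\norm{u^k})$ of $x^0$. All expectations below are therefore finite.

\begin{lemma}\label{lem:key}
Let $y,y'$ be determined by $\xi^k$ and belong to $\mathcal A$ after Step 2 of
iteration $k$. Then, for every integer $t\ge1$,
\begin{equation}\label{key}
\phi^{k+t}\le\frac12E\big[F_{u^k}(y)+F_{u^k}(y')\big]
-\frac{s\sqrt t}{\sqrt{2\pi}}\,E\norm{y-y'}.
\end{equation}
The sequence $\phi^k$ is nonincreasing, and
\begin{equation}\label{avg}
\frac1T\sum_{k=T}^{2T-1}\big(\phi^{k-t}-\phi^{k+t}\big)\le2P^8ts^2
\qquad\forall\,1\le t\le T.
\end{equation}
\end{lemma}

\begin{proof}
Let $a=F_{u^{k+t}}(y)$ and $a'=F_{u^{k+t}}(y')$. By Step 3,
\[
F_{u^{k+t}}(x^{k+t})\le\min\{a,a'\}=\tfrac12(a+a')-\tfrac12|a-a'|.
\]
Given $\xi^k$, the means of $a$ and $a'$ are $F_{u^k}(y)$ and $F_{u^k}(y')$. The
difference $a-a'$ is Gaussian with standard deviation $s\sqrt t\norm{y-y'}$.
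Whatever its mean, its expected modulus is at least $\sqrt{2/\pi}$ times this
number. This proves \eqref{key}. The choice $y=y'=x^k$ gives monotonicity.

Assumption \ref{as:1}(iii) implies $F_u\ge F(x^0)-\Delta-\Delta\norm u^2/4$, and
$E\norm{u^{3T}}^2\le2n$. Hence $\phi^0-\phi^{3T}\le\Delta(1+n/2)\le P^2$. Each
difference $\phi^l-\phi^{l+1}$ occurs at most $2t$ times in the sum in
\eqref{avg}. The average is thus at most $2tP^2/T=2P^8ts^2$.
\end{proof}

Three choices of the pair $(y,y')$ now give (R1), (R2) and a bound on the motion
of the iterates. Put $t_j=\rho_j^2/s^2$ for $0\le j<J$. This is an integer in
$[1,T]$, and in $t_j$ steps the tilt changes by a vector of law
$\mathcal N(0,\rho_j^2I_n)$.

\begin{lemma}\label{lem:typ}
With probability at least $1-1/P$, the point $x^\tau$ satisfies (R1) and (R2) for
$u^\tau$, and
\begin{equation}\label{move}
\norm{x^\tau-x^{\tau-t_j}}\le P^{11}\rho_j,\qquad
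\norm{u^\tau-u^{\tau-t_j}}\le P^{11}\rho_j\qquad\forall\,0\le j<J.
\end{equation}
\end{lemma}

\begin{proof}
First take $y=y'=y^k$ and $t=1$ in \eqref{key}, and use \eqref{D2}. Averaging by
\eqref{avg} shows that (R1) fails at time $\tau$ with probability at most
$4n^2P^8s^2/r^2\le4P^{-14}$.

Next suppose that (R2) fails at $x^k$. Then
$\ip{v^k}{\nabla^2f(x^k)v^k}\le1/K$, and $h$ is affine between the points
$x^k\pm rv^k$. The mean of $F_{u^k}$ at these two points is thus at most
$F_{u^k}(x^k)+r^2/(2K)+Mr^3/6$. Use them as $y,y'$ on this event, and use
$y=y'=x^k$ otherwise. Since $r=Ks$,
\[
\frac{2rs}{\sqrt{2\pi}}-\frac{r^2}{2K}-\frac{Mr^3}6
=Ks^2\Big(\sqrt{2/\pi}-\frac12-\frac{MK^2s}6\Big)\ge\frac{Ks^2}4.
\]
By \eqref{key} with $t=1$ and by \eqref{avg}, (R2) fails at time $\tau$ with
probability at most $8P^8/K=8P^{-4}$.

Finally take $t=t_j$, $y=x^k$ and $y'=x^{k-t}$. The increments have mean zero, so
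$E[F_{u^k}(x^{k-t})]=\phi^{k-t}$. Inequality \eqref{key} gives
\[
\rho_j\,E\norm{x^k-x^{k-t}}\le\sqrt{2\pi}\,\big(\phi^{k-t}-\phi^{k+t}\big).
\]
Hence $E\norm{x^\tau-x^{\tau-t_j}}\le6P^8\rho_j$. Also
$E\norm{u^\tau-u^{\tau-t_j}}\le\sqrt n\rho_j$. By Markov's inequality,
\eqref{move} fails with probability at most $7JP^{-3}\le7P^{-2}$. The three
failure probabilities sum to less than $1/P$.
\end{proof}

It remains to obtain (R3). A union bound over all active sets would cost a factor
exponential in $m$. However, \eqref{move} shows that only coordinates that are
already nearly degenerate can change their status during the last $t_j$ steps. We
count these coordinates by
\[
\nu(x,u;\rho)=\#\{i:\dist(z_i(x,u),Z_i)\le3K\rho\}.
\]

\begin{lemma}\label{lem:count}
Fix $\bar x\in X$, $\bar u\in\R^n$ and $0<\rho\le K^{-4}$. Let $u-\bar u$ be
Gaussian with covariance at least $\rho^2I_n$. With probability at least
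$1-K^{-1/2}$, every $x\in X$ such that
\begin{equation}\label{near}
\norm{x-\bar x}\le K\rho,\qquad \norm{z(x,u)-z(\bar x,\bar u)}\le K\rho,\qquad
\norm{d(x,u)}\le\rho/K^3
\end{equation}
satisfies $\nu(x,u;\rho/K^3)\le\alpha\,\nu(x,u;\rho)$.
\end{lemma}

\begin{proof}
Put $\bar z=z(\bar x,\bar u)$, $H=\nabla^2f(\bar x)$ and
$L=\{i:\dist(\bar z_i,Z_i)\le2K\rho\}$. Call $C=\prod_iC_i$ a \emph{cell} if:
\begin{itemize}
\item for $i\in L$, $C_i$ is a point of $Z_i$ or a component of
$\R\setminus Z_i$;
\item for $i\notin L$, $C_i$ is the component that contains $\bar z_i$.
\end{itemize}
There are at most $(4q+1)^{|L|}=K^{\alpha|L|/2}$ cells. Let $l(C)$ be the number
of factors of $C$ that are points. The map
\[
\Psi(z)=(I-H)\prox_h(z)-z+H\bar x-\nabla f(\bar x)
\]
is affine on each cell. Thus $\Psi(C)$ lies in an affine subspace of codimension
at least $l=l(C)$. Project $u$ on $l$ orthonormal directions normal to this
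subspace. The projection has density at most $(2\pi\rho^2)^{-l/2}$, so
\[
\Pr\big(\dist(u,\Psi(C))\le\rho/K\big)\le(2\rho/K)^l(2\pi\rho^2)^{-l/2}\le K^{-l}.
\]
If $l>\alpha|L|$, then $l\ge1$ and $K^{-l}\le K^{-1/2}K^{-\alpha|L|/2}$.
Therefore, with probability at least $1-K^{-1/2}$, every cell satisfies
\begin{equation}\label{cells}
\dist(u,\Psi(C))\le\rho/K\quad\Longrightarrow\quad l(C)\le\alpha|L|.
\end{equation}

Assume \eqref{cells}, let $x$ satisfy \eqref{near}, and write $z=z(x,u)$. Form
$z'$ by moving each $z_i$ with $\dist(z_i,Z_i)\le3\rho/K^2$ to a nearest point of
$Z_i$. All these indices belong to $L$. For $i\notin L$, the numbers $z_i$ and
$\bar z_i$ lie in the same component. So $z'$ lies in a cell $C$ with
$l(C)=\nu(x,u;\rho/K^3)$. Since $\prox_h$ is nonexpansive,
\[
\norm{z-z'}\le3\sqrt n\rho/K^2,\qquad \norm{x-\prox_h(z')}\le4\sqrt n\rho/K^2.
\]
Moreover
$\norm{\nabla f(x)-\nabla f(\bar x)-H(x-\bar x)}\le MK^2\rho^2\le P\rho/K^2$.
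From $u=x-\nabla f(x)-z$ and $\norm{I-H}\le2$ we obtain
\[
\norm{u-\Psi(z')}\le(11\sqrt n+P)\rho/K^2\le\rho/K.
\]
Thus $l(C)\le\alpha|L|$. Finally, $|L|\le\nu(x,u;\rho)$ because
$\norm{z-\bar z}\le K\rho$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let Assumption \ref{as:1} hold. With probability at least $1-\delta$ over $c$ and
the choices of Algorithm (1-TRCD), its output is regular for $c$. In that case:
\begin{enumerate}
\item[(i)] $F_c$ has a strict local minimizer $x^*$ with $F_c(x^*)\le F_c(x^0)$
that satisfies \eqref{local};
\item[(ii)] the iterates $w^k$ of (1-RCD) for $F_c$, started at the output,
satisfy
\[
E\big[F_c(w^k)-F_c(x^*)+\norm{w^k-x^*}^2\big]\le(1-K^{-3})^k\qquad\forall k\ge0.
\]
\end{enumerate}
Consequently, for fixed $q$ and any $\epsilon\in(0,1)$, a point within distance
$\epsilon$ of a strict local minimizer of \eqref{prob} is found with probability
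at least $1-2\delta$ in
\begin{equation}\label{cost}
P^{\Oh(1+\ln(1+m)/\ln\ln P)}+P^{\Oh(1)}\ln(1/\epsilon)
\end{equation}
operations.
\end{theorem}

\begin{proof}
Consider the forward process. For each $j<J$, condition on $\tau$ and
$\xi^{\tau-t_j}$, and apply Lemma \ref{lem:count} with
\[
\rho=\rho_j,\qquad(\bar x,\bar u)=(x^{\tau-t_j},u^{\tau-t_j}),\qquad u=u^\tau.
\]
All $J$ conclusions hold with probability at least $1-JK^{-1/2}\ge1-1/P$. They
hold for all $x$ at once, so they may be applied to $x^\tau$. On the event of
Lemma \ref{lem:typ} this point satisfies \eqref{near}, since $z$ changes by at
most $3P^{11}\rho_j\le K\rho_j$ and $\norm d\le r\le\rho_j/K^3$. As
$\rho_{j+1}=\rho_j/K^3$, we get
\[
\nu(x^\tau,u^\tau;\rho_J)\le\alpha^J\nu(x^\tau,u^\tau;\rho_0)\le\alpha^Jm<1.
\]
This gives (R3). So $x^\tau$ is regular for $u^\tau$ with probability at least
$1-2/P$. By Lemma \ref{lem:tv} the same holds in the algorithm, where
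$u^\tau=c$, with probability at least $1-3/P\ge1-\delta$.

Part (i) follows from Lemma \ref{lem:local} and $F_c(x^\tau)\le F_c(x^0)$. For
(ii), note that each $y\in X$ with $\norm{y-x^\tau}=R$ is at distance at least
$R/2$ from $x^*$. Hence
\[
F_c(y)-F_c(x^*)\ge R^2/(32K)>10Kr^2\ge F_c(x^\tau)-F_c(x^*).
\]
By \eqref{D1} the iterates never leave $U$, and their gap never exceeds
$10Kr^2$. By \eqref{D2} and \eqref{local}, each step removes in expectation a
fraction at least $1/(16n^2K^2)\ge K^{-3}$ of the gap. The left inequality in
\eqref{local} and the bound $r\le K^{-7}$ now give (ii).

The algorithm makes fewer than $2T$ iterations on an archive of size $\Oh(T)$,
and $T=P^{\Oh(J+1)}$. Since $J\le1+\ln(1+m)/\ln(1/\alpha)$ and
$1/\alpha=6\ln P/\ln(4q+1)$, this gives the first term of \eqref{cost}. The
second comes from (ii) and Markov's inequality.
\end{proof}

The first term of \eqref{cost} does not depend on the accuracy. It is polynomial
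when few coordinates are nonsmooth.

\begin{corollary}
If $h=0$, or more generally if $q$ is fixed and $m\le(\ln P)^{\Oh(1)}$, the cost
in Theorem \ref{th:main} is $P^{\Oh(1)}\ln(2/\epsilon)$.
\end{corollary}

The superpolynomial term is not needed if only oracle calls are counted. Define
the \emph{model variant} of the algorithm as follows. Use \eqref{par} with $J=3$,
whatever the value of $m$, and let $Y^l=\{y\in X:\norm{y-x^l}\le K\rho_2\}$.
Before Step 3, for each $l\le k$, replace $f$ in $F_{u^{k+1}}$ by its second
order Taylor polynomial at $x^l$. Add to $\mathcal A$ a global minimizer of the
resulting function on $Y^l$. These minimizations may be expensive, but they need
no further oracle calls.

\begin{theorem}\label{th:oracle}
Let Assumption \ref{as:1} hold, and let distinct breakpoints of each $h_i$ be at
least $1/P$ apart. The model variant evaluates the objective and the first two
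derivatives of its smooth part $P^{\Oh(1)}$ times. With probability at least
$1-\delta$ its output is regular for $c$, so that (i) and (ii) of Theorem
\ref{th:main} hold.
\end{theorem}

\begin{proof}
The count follows from $T=P^{\Oh(1)}$. Lemmas \ref{lem:tv}--\ref{lem:typ} remain
valid, because the added points do not depend on future increments. It suffices
to bound the probability that (R3) fails on the event of Lemma \ref{lem:typ}.

Write $\rho=\rho_2=K^{-10}$, so that $\gamma=\rho/K^3$. Condition on $\tau$ and
$\xi^l$, where $l=\tau-t_2$. The Taylor error on $Y^l$ is at most
$M(K\rho)^3/6\le\gamma^2/2$. Hence
$F_{u^\tau}(x^\tau)\le\min_{Y^l}F_{u^\tau}+\gamma^2$.

Fix $i$ and $\theta\in Z_i$. Call $u$ \emph{bad} if $\norm{u-u^l}\le P^{11}\rho$
and there is a witness $x\in X$ with
\[
\norm{x-x^l}\le P^{11}\rho,\quad F_u(x)\le\min_{Y^l}F_u+\gamma^2,\quad
\norm{d(x,u)}\le\gamma,\quad|z_i(x,u)-\theta|\le\gamma.
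\]
A witness satisfies $|x_i-\prox_{h_i}(\theta)|\le2\gamma$. By symmetry we may
assume that $\prox_{h_i}$ is a translation on $[\theta,\theta+1/P]$.

Suppose that $u$ and $u'=u-te_i$ are both bad, with witnesses $x$ and $x'$, and
that $t\ge6\gamma$. Since $t\le2P^{11}\rho\le1/P$, we have
$d_i(x,u')\ge t-3\gamma\ge t/2$. The point $x+\frac t2e_i$ thus lies in $Y^l$.
By strong convexity of $\psi$, moving to it from $x$ lowers $F_{u'}$ by at least
$t^2/8$. Therefore
\[
F_{u'}(x')\le F_{u'}(x)-t^2/8+\gamma^2,\qquad F_u(x)\le F_u(x')+\gamma^2.
\]
Adding these gives $t^2/8\le t|x_i-x_i'|+2\gamma^2\le4\gamma t+2\gamma^2$, so
$t\le33\gamma$.

On each line parallel to $e_i$ the bad set thus has diameter at most $33\gamma$.
So $u^\tau$ is bad with probability at most $33\gamma/\rho=33K^{-3}$. There are
at most $2qn\le P^2$ pairs $(i,\theta)$, and the total probability is below
$1/P$. We conclude as in Theorem \ref{th:main}.
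\end{proof}

\section{Constrained minimization of perturbed composite functions}

We now consider, for $n\ge2$,
\begin{equation}\label{probcon}
\min_{x\in\R^n}F_c(x)\qquad\text{s.t.}\quad\one^Tx=b.
\end{equation}
A constraint $a^Tx=b$ with nonzero coefficients takes this form after scaling the
variables. In this section $X=\{x\in\dom h:\one^Tx=b\}$ and $x^0\in X$.

\begin{assumption}\label{as:2}
\begin{enumerate}
\item[(i)] Assumption \ref{as:1} holds on this set $X$, with the normalization
$\norm{\nabla^2f}\le1/n$.
\item[(ii)] There is $\chi>0$ such that every $x\in X$ has a \emph{pivot}, that
is, an index $p$ for which $h_p$ is finite and affine on $[x_p-\chi,x_p+\chi]$.
\end{enumerate}
\end{assumption}

Part (ii) is a quantitative constraint qualification. It holds for the standard
simplex with $\chi=1/n$, when $h$ is the indicator function of $\R^n_+$. In
addition to \eqref{P} we require $P\ge\max\{n^{3/2}M,1/\chi\}$.

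\subsection{A tilted 2-random coordinate descent algorithm}

A step of (2-RCD) for $F_u$ draws a pair $i\ne j$ uniformly and moves from $x$ to
$x+t(e_i-e_j)$, where $t$ minimizes
\begin{equation}\label{pair}
t\,\ip{\nabla f(x)+u}{e_i-e_j}+\tfrac12t^2+h_i(x_i+t)+h_j(x_j-t).
\end{equation}

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm (2-TRCD)}

Run Algorithm (1-TRCD) with a step of (2-RCD) in Step 1, and with
$V(x)=\{v\in\R^{S(x)}:\one^Tv=0\}$ in Step 2.}}
\end{center}

All points in the archive are feasible. For the analysis we eliminate one
variable. Fix an index $p$ and a maximal closed interval $I$, of positive length,
on which $h_p$ is finite and affine. Let $\tilde x$ be $x$ without its $p$th
entry. Then $x=be_p+W\tilde x$, where $W$ has the columns $e_i-e_p$ for
$i\ne p$. On the convex set $X_{p,I}=\{x\in X:x_p\in I\}$ we have, up to a
constant,
\[
F_u(x)=\tilde f(\tilde x)+\sum_{i\ne p}h_i(x_i)+\ip{\tilde u}{\tilde x},
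\qquad\tilde u=W^Tu.
\]
Here $\tilde f$ is $f$ plus the affine function that agrees with $h_p$ on $I$. We
call this the \emph{reduced problem} $(p,I)$. There are at most $n(q+1)\le P^2$
reduced problems. The eigenvalues of $W^TW$ lie in $[1,n]$. So on $X_{p,I}$ the
Hessian of $\tilde f$ has norm at most $1$ and Lipschitz constant at most $P$.

\begin{lemma}\label{lem:pair}
A step of (2-RCD) satisfies \eqref{D1}. If $[x_p-r,x_p+r]\subseteq I$, it also
satisfies \eqref{D2}, with $\Gamma$ computed in the reduced problem $(p,I)$.
\end{lemma}

\begin{proof}
Up to a constant, \eqref{pair} is a convex majorant of $F_u$ along the line, and
it is exact at $t=0$. This gives \eqref{D1}.

In the reduced problem write $\Gamma=\sum_{i\ne p}\Gamma_i$, where $\Gamma_i$ is
the model decrease in coordinate $i$, attained at $d_i$. For the pair $(i,p)$ and
$|t|\le r$, the function \eqref{pair} agrees with that coordinate model up to a
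constant. If $|d_i|\le r$, the pair gains at least $\Gamma_i$. Otherwise
$t=r\,\mathrm{sign}(d_i)$ gains at least $r^2/2$, by strong convexity. Each pair
has probability at least $n^{-2}$, and
$\sum_i\min\{\Gamma_i,r^2/2\}\ge\min\{\Gamma,r^2/2\}$.
\end{proof}

\subsection{Convergence of Algorithm (2-TRCD)}

We call $x\in X$ regular for $u$ if $\tilde x$ is regular for $\tilde u$ in the
reduced problem given by the first pivot of $x$.

\begin{theorem}\label{th:con}
Under Assumption \ref{as:2}, Theorems \ref{th:main} and \ref{th:oracle} hold for
problem \eqref{probcon}, with (2-TRCD) and (2-RCD) in place of (1-TRCD) and
(1-RCD).
\end{theorem}

\begin{proof}
Lemmas \ref{lem:tv} and \ref{lem:key} are unchanged. By Lemma \ref{lem:pair}, the
proof of Lemma \ref{lem:typ} also applies, with $\Gamma(x^k,u^k)$ computed for
the first pivot of $x^k$. It yields (R1), \eqref{move} and the curvature bound on
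$V(x^\tau)$.

Let $(p,I)$ be the reduced problem of $x^\tau$. If $\tilde v$ is supported on
$S(x^\tau)\setminus\{p\}$, then $W\tilde v\in V(x^\tau)$ and
$\norm{W\tilde v}\ge\norm{\tilde v}$. Hence (R2) holds in the reduced problem.

Lemma \ref{lem:count} uses the bounds on $f$ only on the segment from $\bar x$ to
$x$. For each $j<J$, apply it to every reduced problem $(p',I')$ with
$x^{\tau-t_j}\in X_{p',I'}$, letting $x$ range over that set. This is allowed
because the reduced tilt has an increment with covariance at least
$\rho_j^2I_{n-1}$. The total failure probability is at most
$P^2JK^{-1/2}\le1/P$. By \eqref{move} and $P^{11}\rho_j\le\chi$, all the points
$x^{\tau-t_j}$ lie in $X_{p,I}$. The reduced vector $z$ changes by at most
$(2+\sqrt n)P^{11}\rho_j\le K\rho_j$. Thus (R3) follows as before, and the output
is regular with probability at least $1-3/P$.

Lemma \ref{lem:local} uses the bounds on $f$ only on $U$. On the reduced set $U$
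the variable $x_p$ changes by at most $\sqrt nR\le\chi-r$. So $U$ corresponds to
a neighborhood of the output in $X$, and Lemmas \ref{lem:local} and
\ref{lem:pair} apply throughout it. Parts (i) and (ii) of Theorem \ref{th:main}
follow. Returning to the original variables multiplies squared distances by at
most $n$. This factor enters the left side of \eqref{local}, and in (ii) it is
absorbed by $r\le K^{-7}$.

For Theorem \ref{th:oracle}, define bad tilts separately for each $(p,I)$, each
$i\ne p$ and each $\theta\in Z_i$. Use the reduced $z$ and $d$, and require
$[x_p-\chi,x_p+\chi]\subseteq I$ for a witness. A change in $u_i$ changes only
$\tilde u_i$. The same proof then works with the trial point
$x+\frac t2(e_i-e_p)$, which lies in $Y^l$ because $3P^{11}\le K$. The failure
probability is at most $33P^4K^{-3}\le1/P$.
\end{proof}

\section{Applications}

We first consider quadratic programs, for which the last phase can be replaced by
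linear algebra.

\begin{corollary}\label{cor:qp}
Let $Q$ be symmetric, let the entries of $Q$ and $\bar c$ lie in $[-1,1]$, and
let $c\sim\mathcal N(\bar c,\sigma^2I_n)$ with $\sigma\le1$. Let $X$ be $[0,1]^n$
or the standard simplex, and put $P_0=10n/(\sigma\delta)$. Given $Q$, $c$,
$\sigma$ and $\delta$, an exact strict local minimizer of
$\frac12x^TQx+c^Tx$ on $X$ can be computed with probability at least $1-\delta$
in
\[
P_0^{\,\Oh(1+\ln n/\ln\ln P_0)}
\]
operations.
\end{corollary}

\begin{proof}
After division of the objective by $n^2$, Assumption \ref{as:1} or \ref{as:2}
holds with $q\le2$, $M=0$ and $P=P_0^{\Oh(1)}$. A regular output determines the
point $\hat x$ and the set $S$ in the proof of Lemma \ref{lem:local}, in reduced
variables for the simplex. The minimizer $x^*$ is the critical point of a
strictly convex quadratic on $\hat x+\R^S$. It is found by solving one linear
system.
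\end{proof}

The test problem of \cite{PN} is the symmetric eigenvalue complementarity problem
(EiCP). Given symmetric matrices $A$ and $B$, it asks for $\lambda\in\R$ and $x$
in the standard simplex with
\[
(\lambda B-A)x\ge0,\qquad x^T(\lambda B-A)x=0.
\]
We assume that $|b_{ij}|\le1$ and that $x^TBx\ge\beta>0$ on the simplex. For the
nonnegative matrices with positive diagonal used in \cite{PN}, one can take
$\beta=\min_ib_{ii}/n$. Every local maximizer of $x^TAx/x^TBx$ on the simplex
solves (EiCP). A linear tilt of this quotient is no longer such a quotient, so we
perturb the matrix instead.

\begin{corollary}\label{cor:eicp}
Let $A=\bar A+G$, where $\bar A$ is symmetric with entries in $[-1,1]$. Let $G$
be symmetric with independent $\mathcal N(0,\sigma^2)$ entries on and above the
diagonal, where $\sigma\le1$. Put $P_0=10n/(\beta\sigma\delta)$. With probability
at least $1-\delta$, a point within distance $\epsilon$ of a solution of (EiCP)
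can be computed in
\[
P_0^{\,\Oh(1+\ln n/\ln\ln P_0)}+P_0^{\,\Oh(1)}\ln(1/\epsilon)
\]
operations. This solution is a local maximizer of the quotient.
\end{corollary}

\begin{proof}
The map $c\mapsto c\one^T+\one c^T$ has norm at most $2\sqrt n$ into the
Frobenius norm. We can therefore write $A=A_0-c\one^T-\one c^T$, where
$c\sim\mathcal N(0,\frac{\sigma^2}{4n}I_n)$ and $A_0-\bar A$ is an independent
centered Gaussian matrix whose entries have variance at most $\sigma^2$. Put
$\omega=1+10n/\delta$. By Markov's inequality, all entries of $A$ and $A_0$ lie
in $[-\omega,\omega]$, except with probability $\delta/5$. Let
$\eta=(\omega+1)/\beta$ and $A'=A+\eta B$. On this event
$1\le x^TA'x\le2\eta$ on the simplex.

For $y\ge0$ with $t=\one^Ty>0$, put $x=y/t$ and
\[
\Phi(y)=\frac{t^2}4(x^TBx)^2-\frac t2\,x^TA'x.
\]
The vector $c$ enters $\Phi$ only through the term $\ip cy$. Minimize $\Phi$
subject to
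\[
y\ge0,\qquad -4\eta/\beta^2\le y_0\le-1/(4\eta),\qquad y_0+\one^Ty=0,
\]
starting from a point with $t=1$. On this set the tilt $\ip cy$ equals
$\sum_{i\ge1}(c_i+c_0)y_i+c_0y_0$ for any $c_0$. An isotropic Gaussian tilt of
variance $\sigma^2/(4n(n+1))$ in all $n+1$ variables thus acts as a tilt in $y$
whose covariance is at most that of $c$. Split off such a tilt from $c$, and
condition on $A_0$ and on the independent remainder. By Markov's inequality the
remainder has norm at most $5/\delta$, except with probability $\delta/5$.

The derivatives of the resulting smooth part, up to order three, are bounded by
$P_0^{\Oh(1)}$ on the feasible set. After scaling the objective, Assumption
\ref{as:2} holds with $q=2$, $\chi=1/(4\eta n)$ and $P=P_0^{\Oh(1)}$. Apply
Theorem \ref{th:con} with $\delta/4$ in place of $\delta$. It approximates a
local minimizer $y^*$ with $\Phi(y^*)\le-1/4$, since the starting value is at
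most $-1/4$.

As $\Phi\ge\beta^2t^2/4-\eta t$, both bounds on $y_0$ are inactive at $y^*$. For
fixed $x$, the minimum of $\Phi$ over $t$ is attained at a point that depends
continuously on $x$. Its value is $-\frac14(x^TA'x/x^TBx)^2$. Hence
$y^*/\one^Ty^*$ is a local maximizer of
$x^TA'x/x^TBx=x^TAx/x^TBx+\eta$. Finally, the map $y\mapsto y/\one^Ty$ has
Lipschitz constant $P_0^{\Oh(1)}$ on the feasible set.
\end{proof}

These results show that the worst-case obstacles to high accuracy and to local
minimality are sensitive to small random changes of the data. They are complexity
bounds with large exponents, and we make no claim of practical speed. When many
coordinates are nonsmooth, our bound on the running time is quasi-polynomial, and
we do not know whether it can be made polynomial. By Theorem \ref{th:oracle}, for
boxes and simplices an oracle lower bound cannot rule this out.

\end{document}
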